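\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\bFDR}{\mathrm{bFDR}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\SLE}{\mathrm{SLE}}
\newcommand{\ASL}{\mathrm{ASL}}
\newcommand{\lT}{\mathsf{T}}
\newcommand{\lC}{\mathsf{C}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator*{\argmax}{argmax}

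\title{The exact worst-case boundary error of the support line\\ in conformal novelty detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The boundary false discovery rate (bFDR) is the probability that the last discovery of a procedure is false. For the support line (SL) procedure applied to conformal $p$-values, \citet{gao} proved the bound $\alpha m_0/m+m_0/(n+1)$, where $n$ is the calibration size and $m_0$ of the $m$ test points are null. We replace this bound by the exact worst case, for all $n,m,m_0$ and $\alpha$. It is the probability that a random lattice path crosses a line, and it is at most $(n+1)/(n+m_0)$ times the earlier bound. More generally, we prove that the number of consecutive false discoveries at the end of the rejection list is stochastically largest when the novelties outscore all other points. The proof is a bijection on the orderings of the null and calibration points. We deduce the optimal calibration of SL, a better bound for adaptive SL, and exact worst cases under contaminated calibration data and under bounded distribution shift.
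\end{abstract}

\section{Motivation and contributions}\label{sec:intro}

Conformal $p$-values give finite-sample guarantees to any novelty score. In particular, the procedure of \citet{BH} applied to them controls the false discovery rate \citep{bates,marandon}. Since that rate is an average over all discoveries, it says little about those next to the threshold. The boundary false discovery rate (bFDR) concerns the last discovery alone. For independent $p$-values that are uniform under the null, the support line (SL) procedure at level $\alpha$ has bFDR $\pi_0\alpha$, where $\pi_0$ is the proportion of nulls \citep{SXF,XSF}.

\citet{gao} showed that this guarantee is lost for conformal $p$-values. Take $n$ calibration points and $m$ test points, of which $m_0$ are nulls and $m_1$ are novelties, and put $x=\alpha(n+1)/m$. Their Theorem~1 and Proposition~3 give
\begin{equation}\label{eq:old}
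1-\prod_{j=0}^{\fl{x}}\frac{n-j}{n+m_0-j}\ \le\ \sup\bFDR(\SL)\ \le\ \pi_0\alpha+\frac{m_0}{n+1},
\end{equation}
where the lower bound requires $xm_1\ge1$. The two sides meet when $m_0=1$ and $x$ is an integer. They can be far apart when $m$ is comparable to $n$, and the upper bound exceeds $1$ as soon as $m_0>n$.

This paper closes the gap in \eqref{eq:old} for all values of the parameters. The contributions are the following.
\begin{itemize}
\item[(i)] {\it Exact worst case.} The Dirac--uniform configuration, in which the novelties outscore all other points, is least favorable. This holds simultaneously for the bFDR and, for every $\ell$, for the probability that the last $\ell$ discoveries are all false (Section~\ref{sec:exact}).
\item[(ii)] {\it Closed forms.} The worst-case bFDR is at most $(1+x)m_0/(n+m_0)$. It has a closed form when $x$ is at or near an integer and $xm_1\ge1$, and it is computable in $O(nm_0)$ operations in all cases (Section~\ref{sec:closed}).
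\item[(iii)] {\it Larger rejection sets.} We determine exactly which slopes make SL valid, and we improve the bound for adaptive SL. The resulting rules are deterministic and reject everything that the SLC and ASLC procedures of \citet{gao}, respectively, reject (Sections~\ref{sec:calib} and~\ref{sec:adapt}).
\item[(iv)] {\it Runs of false discoveries.} We give a sharp bound on the mean, and an exponential bound on the tail, of the final run of false discoveries. We also obtain its worst-case law for independent $p$-values (Section~\ref{sec:runs}).
\item[(v)] {\it Departures from exchangeability.} \citet{gao} ask for boundary guarantees under distribution shift. We find the exact worst case under arbitrary contamination of the calibration sample and under a bounded likelihood ratio (Section~\ref{sec:shift}).
\end{itemize}
Table~\ref{tab:summary} compares these results with the earlier ones.

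\begin{table}[ht]
\centering
\caption{Upper bounds on the boundary error. The quantities $\bFDR_\ell$ and $B_\ell$ are defined in \eqref{eq:bfdr} and \eqref{eq:B}.}\label{tab:summary}
\medskip
\small
\begin{tabular}{lccc}
\toprule
Quantity & \citet{gao} & This paper & Exact\\
\midrule
$\bFDR(\SL)$ & $\pi_0\alpha+\frac{m_0}{n+1}$ & $B_1(n,m_0,m_1,x)$ & yes\\[3pt]
$\bFDR_\ell(\SL)$, $\ell\ge2$ & --- & $B_\ell(n,m_0,m_1,x)$ & yes\\[3pt]
$\bFDR_\ell(\SL)$, likelihood ratio $\le\Gamma$ & --- & $\E B_\ell(\mathrm{Bin}(n,1/\Gamma),m_0,m_1,x)$ & yes\\[3pt]
$\bFDR(\ASL)$ & $\alpha+\frac{m_0}{n+1}$ & $\alpha+\frac{(1-\alpha)m_0}{n+m_0}$ & not claimed\\
\bottomrule
\end{tabular}
\end{table}

Several recent works address neighboring questions. \citet{li} find the worst-case bFDR of SL over positively dependent super-uniform nulls and unrestricted alternatives. It equals $1-(1-\alpha)(1-\alpha m_1/m)^{m_0-1}$. That class is much larger than the conformal one, and this value tends to $1$ as $m$ grows with $\alpha$ and $\pi_0\in(0,1)$ fixed. \citet{zhang} introduce the criterion based on several last discoveries and control it by closed testing. For sign-symmetric statistics, \citet{soloff} controls the bFDR by giving the support line a random offset, and \citet{XW} give a deterministic rule under a shape constraint. Adaptive versions of SL for independent $p$-values are studied by \citet{MX} and \citet{MIX}. To our knowledge, \eqref{eq:old} has so far been the best result specific to SL with conformal $p$-values.

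\section{Setting}\label{sec:setting}

We work in the framework of \citet{gao}. We observe calibration scores $S_1,\dots,S_n$ and test scores $S_{n+1},\dots,S_{n+m}$, where large values suggest novelty. The set $[m]=\{1,\dots,m\}$ is split into a fixed set $\cH_0$ of $m_0\ge1$ nulls and a fixed set $\cH_1$ of $m_1\ge0$ novelties, and $\pi_0=m_0/m$.

\begin{assumption}\label{ass:exch}
Almost surely, the $n+m$ scores are distinct. Given the novelty scores, the $n+m_0$ other scores are exchangeable.
\end{assumption}

The conformal $p$-values are
\[
p_i=\frac{1+\#\{j\in[n]:S_j\ge S_{n+i}\}}{n+1},\qquad i\in[m].
\]
Let $\sigma(1),\dots,\sigma(m)$ list the test indices by decreasing score, and set $p_{\sigma(0)}=0$. For a slope $x>0$, the procedure $\SL_x$ rejects $\sigma(1),\dots,\sigma(\hat k)$, where
\begin{equation}\label{eq:SL}
\hat k=\max\Big\{\argmax_{0\le k\le m}\big\{xk-(n+1)p_{\sigma(k)}\big\}\Big\}.
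\end{equation}
The SL procedure at level $\alpha\in(0,1)$ is $\SL_x$ with $x=\alpha(n+1)/m$.

The \emph{terminal run} $L$ is the largest $l\in\{0,\dots,\hat k\}$ such that $\sigma(k)\in\cH_0$ for all $\hat k-l<k\le\hat k$. It counts the false discoveries ranked after every true discovery. Define
\begin{equation}\label{eq:bfdr}
\bFDR_\ell=\P(L\ge\ell),\qquad \ell\ge1 .
\end{equation}
Then $\bFDR_1$ is the bFDR, and $\bFDR_\ell$ is the generalized criterion of \citet{zhang}.

Our bounds are expressed through the following walk. Let $\cW(n,m_0)$ be the set of words with $n$ letters $\lC$ (calibration) and $m_0$ letters $\lT$ (test). For any word $w$ in these two letters, let
\[
Y_j(w)=x\,\#\{i\le j:w_i=\lT\}-\#\{i\le j:w_i=\lC\},
\]
where $j$ ranges from $0$ to the length of $w$. Let $Y^*(w)$ be the maximum of this walk and $G(w)$ its last maximizer. For $b\ge0$, put
\[
V_b(w)=\#\{i\le G(w):w_i=\lT\}\;\ind{Y^*(w)\ge b}.
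\]
Finally, with $W$ uniform on $\cW(n,m_0)$, define
\begin{equation}\label{eq:B}
B_\ell(n,m_0,m_1,x)=\P\big(V_b(W)\ge\ell\big),\qquad b=(1-xm_1)_+ .
\end{equation}
We write $c_r$ for the number of letters $\lC$ before the $r$-th letter $\lT$ of $W$, with $c_0=0$.

\section{Main results}

We first identify the worst case, then evaluate it, and then use it to calibrate the procedure.

\subsection{Exact bound for SL procedure}\label{sec:exact}

Following \citet{gao}, who borrow the term from \citet{finner}, we call a law satisfying Assumption~\ref{ass:exch} \emph{Dirac--uniform} if every novelty score almost surely exceeds all null and calibration scores. An example is given by independent scores, uniform on $(1,2)$ for the novelties and on $(0,1)$ for the other points.

\begin{theorem}\label{th:main}
Under Assumption~\ref{ass:exch}, for all $x>0$ and $\ell\ge1$,
\[
\bFDR_\ell(\SL_x)\le B_\ell(n,m_0,m_1,x).
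\]
Every Dirac--uniform law gives equality for all $x$ and $\ell$. In particular, the maximum of the bFDR over the laws satisfying Assumption~\ref{ass:exch} is
\begin{equation}\label{eq:exact}
\max\bFDR(\SL_x)=\P\big(\exists r\in[m_0]:\ c_r\le xr-(1-xm_1)_+\big).
\end{equation}
\end{theorem}

See Section~\ref{pf:main} for the proof. Its main step, Lemma~\ref{lem:rearr}, reorders the null and calibration labels in a way that preserves their law. Every null of the terminal run is sent to a place where it is rejected in the Dirac--uniform configuration.

\begin{remark}
The comparison does not hold outcome by outcome. Take $n=m_0=1$, $m_1=4$ and $x=1/2$. If the decreasing order of the scores is ``calibration point, four novelties, null'', the last discovery is false. If the four novelties are raised to the top, it is true.
\end{remark}

\begin{remark}
The uniform example above satisfies the monotone likelihood ratio condition of \citet[Assumption~2]{gao}. Imposing that condition therefore does not lower the worst case.
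\end{remark}

\subsection{Closed forms}\label{sec:closed}

Let
\[
\beta(n,m_0,x)=\P(\exists r\in[m_0]:\ c_r\le xr).
\]
By \eqref{eq:exact}, $\beta$ bounds the bFDR for every $m_1$, and it is the exact worst case when $xm_1\ge1$.

\begin{proposition}\label{prop:closed}
Let $n\ge0$, $m_0\ge1$, $x>0$ and $d=\fl{x}$. Then
\begin{equation}\label{eq:sandwich}
1\wedge\frac{(d+1)m_0}{n+m_0}\ \le\ \beta(n,m_0,x)\ \le\ 1\wedge\frac{(d+1)m_0}{n+1}.
\end{equation}
The left inequality is an equality if $x-d<1/m_0$, and the right one is an equality if $d+1-x\le1/m_0$. Moreover,
\begin{equation}\label{eq:linear}
\beta(n,m_0,x)\le\frac{(1+x)m_0}{n+m_0}.
\end{equation}
\end{proposition}

This follows from the ballot theorem, see Section~\ref{pf:closed}. Substituting $x=\alpha(n+1)/m$ gives a direct comparison with \eqref{eq:old}.

\begin{corollary}\label{cor:factor}
Under Assumption~\ref{ass:exch}, the SL procedure at level $\alpha$ satisfies
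\[
\bFDR(\SL)\le1\wedge\Big\{\frac{n+1}{n+m_0}\Big(\pi_0\alpha+\frac{m_0}{n+1}\Big)\Big\}.
\]
If $\alpha(n+1)/m$ is an integer, this bound is attained for every $m_0<m$.
\end{corollary}

Thus the upper bound in \eqref{eq:old} is never attained when $m_0\ge2$. Table~\ref{tab:num} gives four examples. Its first two rows show that the worst case can jump substantially when $x$ reaches an integer.

\begin{table}[ht]
\centering
\caption{Worst-case bFDR of SL, rounded. The first three rows use the equality cases of Proposition~\ref{prop:closed}. In the last row, \eqref{eq:exact} equals $20/29+1/\binom{29}{9}$.}\label{tab:num}
\medskip
\begin{tabular}{rrrccccc}
\toprule
$n$&$m$&$m_0$&$\alpha$&$x$&Lower bound \eqref{eq:old}&Exact&Upper bound \eqref{eq:old}\\
\midrule
1998&200&160&0.2&1.999&0.143&{\bf 0.160}&0.240\\
1999&200&160&0.2&2&0.206&{\bf 0.222}&0.240\\
3999&2000&1600&0.5&1&0.490&{\bf 0.572}&0.800\\
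9&40&20&0.2&0.05&0.690&{\bf 0.690}&2.100\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Computation]
Let $b=(1-xm_1)_+$. For $0\le c\le n$, set $u_0(c)=\ind{c=0}$ and $u_r(c)=\ind{c>xr-b}\sum_{c'\le c}u_{r-1}(c')$. Then $u_r(c)$ counts the sequences $c_1\le\dots\le c_r=c$ with no crossing. Hence \eqref{eq:exact} equals $1-\sum_{c}u_{m_0}(c)/\binom{n+m_0}{m_0}$, which takes $O(nm_0)$ arithmetic operations.
\end{remark}

\subsection{Exactly calibrated SL procedure}\label{sec:calib}

The SLC procedure of \citet{gao} is $\SL_x$ with $x=\alpha(n+1)/m-1$, and it rejects nothing if this number is not positive. Theorem~\ref{th:main} tells us exactly how far the slope can be raised.

\begin{definition}\label{def:SLE}
Fix $\ell\in[m]$ and targets $\gamma_1,\dots,\gamma_m\in[0,1)$, one for each value of $m_0$. Let
\[
x^*=\inf\big\{x>0:\ B_\ell(n,j,m-j,x)>\gamma_j\text{ for some }j\in[m]\big\}.
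\]
The exactly calibrated procedure $\SLE$ rejects $\sigma(1),\dots,\sigma(\hat k)$, where $\hat k$ is the \emph{smallest} maximizer of $x^*k-(n+1)p_{\sigma(k)}$ over $0\le k\le m$.
\end{definition}

Call a procedure \emph{valid} if $\bFDR_\ell\le\gamma_{m_0}$ for every $m_0\in[m]$ and every law satisfying Assumption~\ref{ass:exch}.

\begin{corollary}\label{cor:calib}
The procedure $\SL_x$ is valid if and only if $x<x^*$. The procedure $\SLE$ is valid, and its rejection set contains that of every valid $\SL_x$. For $\ell=1$:
\begin{itemize}
\item[(a)] if $\gamma_j=\alpha j/m$ and $2\le m\le\alpha(n+1)$, then $x^*=\fl{\alpha(n+1)/m}$;
\item[(b)] if $\gamma_j=\alpha$, then $x^*\ge\fl{\alpha(n+1)/m}\vee\big(\alpha(n+m)/m-1\big)$.
\end{itemize}
\end{corollary}

The proof is in Section~\ref{pf:calib}. In both cases $x^*$ is strictly larger than the slope of SLC.

\subsection{Adaptive SL procedure}\label{sec:adapt}

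Fix $s_0\in[n-1]$ and let $D=\#\{i\in[m]:p_i>s_0/(n+1)\}$. The adaptive procedures of \citet{gao} use
\[
\hat\pi_0=\frac{(n+1)(1+D)}{m(n-s_0)},\qquad \hat x=\frac{\alpha(n+1)}{m\hat\pi_0}=\frac{\alpha(n-s_0)}{1+D}.
\]
For $\delta\in[0,1]$, let $\ASL_\delta$ be defined by \eqref{eq:SL} with the slope $(\hat x-\delta)_+$ and with $k$ restricted by $p_{\sigma(k)}\le s_0/(n+1)$. Their procedures ASL and ASLC are $\ASL_0$ and $\ASL_1$. Their Theorems~2 and~3 bound the bFDR of these by $\alpha+m_0/(n+1)$ and $\alpha$, respectively.

\begin{theorem}\label{th:adapt}
Under Assumption~\ref{ass:exch}, for all $\alpha\in(0,1)$ and $\delta\in[0,1]$,
\[
\bFDR(\ASL_\delta)\le\frac{\alpha n+(1-\delta)m_0}{n+m_0}.
\]
In particular, $\bFDR(\ASL_0)\le\alpha+(1-\alpha)m_0/(n+m_0)$, and the correction $\delta=1-\alpha$ already gives control at level $\alpha$.
\end{theorem}

We prove this in Section~\ref{pf:adapt}.

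\section{Runs of false discoveries}\label{sec:runs}

\subsection{Limited calibration data}

When $m\ge\alpha(n+1)$, SLC rejects nothing, and the bFDR of the uncorrected SL procedure can be large. Theorem~\ref{th:main} also measures how many discoveries the boundary error involves.

\begin{proposition}\label{prop:runs}
Under Assumption~\ref{ass:exch}, the terminal run of $\SL_x$ satisfies
\[
\E[L]\le\sum_{r=1}^{m_0}\P(c_r\le xr),
\]
with equality for Dirac--uniform laws when $xm_1\ge1$. If $xm_0<n$, then for all $\ell\ge1$,
\begin{equation}\label{eq:tail}
\bFDR_\ell(\SL_x)\le\exp\Big\{-\fl{(1+x)\ell}\;\mathrm{kl}\Big(\frac1{1+x},\frac{m_0}{n+m_0}\Big)\Big\},
\end{equation}
where $\mathrm{kl}(\theta,q)=\theta\log\frac{\theta}{q}+(1-\theta)\log\frac{1-\theta}{1-q}$.
\end{proposition}

See Section~\ref{pf:runs} for the proof. The condition $xm_0<n$ reads $\pi_0\alpha<n/(n+1)$, so it does not restrict $m/n$. For instance, with $n=3999$, $m=2000$, $m_0=1600$ and $\alpha=0.2$, inequality \eqref{eq:tail} gives $\bFDR_{10}(\SL)\le0.005$.

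\subsection{Independent $p$-values}

Letting $n\to\infty$ gives a result for the original SL procedure. Given $p$-values $P_1,\dots,P_m$, this procedure rejects the $\hat k$ smallest, where $\hat k$ is the last maximizer of $\alpha k/m-P_{(k)}$ and $P_{(0)}=0$.

\begin{corollary}\label{cor:indep}
Suppose that the null $p$-values are iid uniform on $(0,1)$ and independent of the other $p$-values. Let $U_{(1)}<\dots<U_{(m_0)}$ be their order statistics and $U_{(0)}=0$. Let $V$ be the last maximizer of $\alpha r/m-U_{(r)}$ over $0\le r\le m_0$. Then $\bFDR_\ell(\SL)\le\P(V\ge\ell)$ for all $\ell\ge1$, with equality when all non-null $p$-values are $0$.
\end{corollary}

The proof is in Section~\ref{pf:indep}. For $\ell=1$, the identity of \citet{simes} gives $\P(V\ge1)=\pi_0\alpha$, which is the known value of the bFDR.

\section{Departures from exchangeability}\label{sec:shift}

We consider two weaker models, with the $p$-values and $\SL_x$ defined as before. In the first, some unidentified calibration points are arbitrary; see \citet{bashari} for the effect of such contamination on the type~I error. In the second, the null law differs from the calibration law.

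\begin{assumption}\label{ass:cont}
Almost surely, the scores are distinct. There is a fixed set $\mathcal{C}\subseteq[n]$ of size $n_0$ such that $(S_j,j\in\mathcal{C};\,S_{n+i},i\in\cH_0)$ is exchangeable given all the other scores.
\end{assumption}

\begin{assumption}\label{ass:shift}
Almost surely, the scores are distinct. The calibration scores are iid with law $Q$, and the null test scores are iid with law $Q_0$. These two samples and the vector of novelty scores are mutually independent. For some $\Gamma\ge1$, we have $Q_0(A)\le\Gamma Q(A)$ for all Borel sets $A$.
\end{assumption}

\begin{theorem}\label{th:shift}
Let $x>0$ and $\ell\ge1$.
\begin{itemize}
\item[(a)] The maximum of $\bFDR_\ell(\SL_x)$ under Assumption~\ref{ass:cont} is $B_\ell(n_0,m_0,m_1,x)$.
\item[(b)] For a given $\Gamma$, its maximum under Assumption~\ref{ass:shift} is $\E B_\ell(N_0,m_0,m_1,x)$, where $N_0\sim\mathrm{Bin}(n,1/\Gamma)$. For $\ell=1$, this is at most $\Gamma(\fl{x}+1)m_0/(n+1)$.
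\end{itemize}
\end{theorem}

We prove this in Section~\ref{pf:shift}. By (b), every slope $0<x<\fl{\alpha(n+1)/(\Gamma m)}$ controls the bFDR at level $\pi_0\alpha$ under Assumption~\ref{ass:shift}. Only $\Gamma$ has to be known, and not the likelihood ratio itself.

\section{Conclusion and discussion}

A single configuration maximizes the boundary error of SL with conformal $p$-values, for all sample sizes, all slopes and all run lengths. The worst case is therefore a lattice path probability, which can be computed and inverted to calibrate the procedure.

The exact formula confirms the obstruction found by \citet{gao}: when $xm_1\ge1$, the worst-case bFDR is at least $m_0/(n+m_0)$. Removing this floor requires a change of procedure, such as their subsampling. The optimality in Corollary~\ref{cor:calib} is relative to the family $(\SL_x)_{x>0}$. For data-dependent slopes, Theorem~\ref{th:adapt} is only an upper bound, and we leave the exact worst case open.

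\appendix

\section{Proofs}

\subsection{Notation}\label{sec:notation}

Intervals such as $(u,v]$ denote sets of integer positions, and $N=n+m_0$. The \emph{value} of a letter is $x$ for $\lT$ and $-1$ for $\lC$, so that $Y_j$ is the sum of the first $j$ values.

A \emph{template} is a sequence $t\in\{\lT,\lC,\square\}^K$. Its entries $\square$ are \emph{blanks}, and its other entries are \emph{fixed letters}. If the length of a word $w$ equals the number of blanks, $t[w]$ is the word obtained by writing $w$ in the blanks from left to right. Let $J=G(t[w])$, and let $I$ be the last position $j\le J$ with $t_j=\lT$, or $I=0$ if there is none. Define
\[
\Lambda_t(w)=\#\{j\in(I,J]:t[w]_j=\lT\},\qquad L_t(w)=\Lambda_t(w)\,\ind{Y^*(t[w])\ge1}.
\]

To encode the data, sort the $n+m$ scores in decreasing order. Let $t$ have a fixed $\lT$ at each novelty and a blank elsewhere. Let $W\in\cW(n,m_0)$ list the labels of the other points in order, with $\lT$ for a null test point and $\lC$ for a calibration point.

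If the test point $\sigma(k)$ is at position $j$, it is preceded by $(n+1)p_{\sigma(k)}-1$ calibration points. Hence
\[
xk-(n+1)p_{\sigma(k)}=Y_j(t[W])-1,\qquad k\in[m].
\]
The objective in \eqref{eq:SL} is $0$ at $k=0$. The walk starts at $0$ and decreases at every position that is not a test point. So $\hat k\ge1$ if and only if $Y^*(t[W])\ge1$, and in that case $\sigma(\hat k)$ is at position $J$. Consequently,
\begin{equation}\label{eq:encode}
L=L_t(W).
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}}\label{pf:main}

The template $t$ is a function of the novelty scores and of the unordered set of the other scores. By Assumption~\ref{ass:exch}, $W$ is therefore uniform on $\cW(n,m_0)$ given $t$. Let $b=(1-xm_1)_+$, and let $\Psi_t$ be the bijection of Lemma~\ref{lem:threshold}. By \eqref{eq:encode}, $L\le V_b(\Psi_t(W))$. Since $\Psi_t(W)$ is also uniform given $t$,
\[
\P(L\ge\ell\mid t)\le B_\ell(n,m_0,m_1,x).
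\]
Taking expectations gives the bound.

Under a Dirac--uniform law, $t$ consists of $m_1$ letters $\lT$ followed by $N$ blanks. Then $I=m_1$, $J=m_1+G(W)$ and $Y^*(t[W])=xm_1+Y^*(W)$. As $Y^*(W)\ge0$, this gives $L=V_b(W)$, which proves the equality.

It remains to check \eqref{eq:exact}. A maximizer $j\ge1$ of the walk of $W$ carries a letter $\lT$, and the walk equals $xr-c_r$ at the $r$-th such letter. Thus
\begin{equation}\label{eq:V0}
V_0(W)=\max\Big\{\argmax_{0\le r\le m_0}\{xr-c_r\}\Big\},\qquad Y^*(W)=\max_{0\le r\le m_0}\{xr-c_r\}.
\end{equation}
For any $b\ge0$, it follows that $V_b(W)\ge1$ if and only if $xr-c_r\ge b$ for some $r\in[m_0]$. \qed

\subsection{Proof of Proposition~\ref{prop:closed}}\label{pf:closed}

Since $c_r$ is an integer, $c_r\le xr$ is equivalent to $c_r\le\fl{xr}$. For $r\in[m_0]$ we have
\[
dr\le\fl{xr}\le(d+1)r-1 .
\]
If $x-d<1/m_0$, the left inequality is an equality for all such $r$. If $d+1-x\le1/m_0$, the right one is. Therefore
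\[
\P(\exists r\in[m_0]:c_r\le dr)\le\beta(n,m_0,x)\le\P(\exists r\in[m_0]:c_r<(d+1)r),
\]
with the same cases of equality. Lemma~\ref{lem:ballot} evaluates the two sides, which gives \eqref{eq:sandwich}. The same lemma with $y=x$ gives \eqref{eq:linear}. \qed

\subsection{Proof of Corollary~\ref{cor:calib}}\label{pf:calib}

Under a Dirac--uniform law, $L=(\hat k-m_1)_+$. By Theorem~\ref{th:main} and Lemma~\ref{lem:slope}, each function $x\mapsto B_\ell(n,j,m-j,x)$ is therefore nondecreasing. It is also constant on $[x,x+\varepsilon)$ for every $x>0$ and some $\varepsilon>0$ depending on $x$. It vanishes for $x<1/m$, where nothing is rejected. For $j=m$ it equals $1$ when $x$ is large, because everything is then rejected. Hence $0<x^*<\infty$, and the set in Definition~\ref{def:SLE} is $[x^*,\infty)$.

By Theorem~\ref{th:main}, $\SL_x$ is thus valid exactly when $x<x^*$. By Lemma~\ref{lem:slope}, $\SLE$ coincides with $\SL_x$ for $x<x^*$ close enough to $x^*$, and it contains $\SL_x$ for all $x<x^*$.

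Now let $\ell=1$ and $d=\fl{\alpha(n+1)/m}$. For $0<x<d$, \eqref{eq:sandwich} bounds the bFDR by $dm_0/(n+1)\le\alpha m_0/m$. So $x^*\ge d$ in both (a) and (b).

In case (a), take $x=d\ge1$ and $m_0=1$. Then $xm_1\ge1$, and the worst case is $1\wedge\{(d+1)/(n+1)\}>\alpha/m$. Hence $x^*=d$.

In case (b), let $0<x\le\alpha(n+m)/m-1$. Then \eqref{eq:linear} bounds the bFDR by $(1+x)m/(n+m)\le\alpha$, so $x<x^*$. \qed

\subsection{Proof of Theorem~\ref{th:adapt}}\label{pf:adapt}

Let $M$ be the number of letters $\lT$ before the $s_0$-th letter $\lC$ of $W$. That letter $\lC$ fills the $(s_0+M)$-th blank of $t$. Let $t'$ and $W'$ be the parts of $t$ and $W$ strictly before it. The test points with $p_i\le s_0/(n+1)$ are exactly those in $t'[W']$.

Condition on $(t,M)$. Then $t'$ and $D$ are fixed, and so is the slope $y=(\hat x-\delta)_+$. The word $W'$ is uniform on $\cW(s_0-1,M)$. If $y=0$ or $M=0$, then $L=0$. Otherwise, the argument for \eqref{eq:encode} gives $L=L_{t'}(W')\le\Lambda_{t'}(W')$, computed with slope $y$. Lemma~\ref{lem:rearr} and \eqref{eq:linear} then give
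\[
\P(L\ge1\mid t,M)\le\beta(s_0-1,M,y)\le\frac{(1+y)M}{s_0-1+M}=(1-\delta+\hat x)\,\P(W_1=\lT\mid t,M).
\]
The last expression is always nonnegative, so it is an upper bound in all cases. Let $D_0=m_0-M$, and note that $D_0\le D$. Taking expectations,
\begin{equation}\label{eq:adapt}
\bFDR(\ASL_\delta)\le(1-\delta)\frac{m_0}{N}+\alpha\,\E\Big[\frac{n-s_0}{1+D_0}\ind{W_1=\lT}\Big].
\end{equation}
For $0\le j\le m_0-1$, the number of words with $W_1=\lT$ and $D_0=j$ is $\binom{s_0+m_0-j-2}{s_0-1}\binom{n-s_0+j}{j}$. Multiplying it by $(n-s_0)/(1+j)$ gives
\[
\binom{s_0+m_0-j-2}{s_0-1}\binom{n-s_0+j}{j+1}.
\]
This is the number of words of $\cW(n-1,m_0)$ with exactly $j+1$ letters $\lT$ after the $s_0$-th letter $\lC$. Summing over $j$, the expectation in \eqref{eq:adapt} is at most $\binom{N-1}{m_0}/\binom{N}{m_0}=n/N$. \qed

\subsection{Proof of Proposition~\ref{prop:runs}}\label{pf:runs}

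By Theorem~\ref{th:main}, $L$ is stochastically dominated by $V_0(W)$. The two have the same law in the stated case of equality.

For the mean, we use the equivalence principle of \citet{SA}; see also \citet[Section~XII.8]{feller}. It states that, for a walk $(R_r)_{0\le r\le m_0}$ with $R_0=0$ and exchangeable increments, the last maximizer has the same law as $\#\{r\in[m_0]:R_r\ge0\}$. The vector $(c_1-c_0,\dots,c_{m_0}-c_{m_0-1},n-c_{m_0})$ is uniform over the nonnegative integer vectors with sum $n$. So $R_r=xr-c_r$ has exchangeable increments, and \eqref{eq:V0} gives $\E V_0(W)=\sum_r\P(c_r\le xr)$.

For the tail, we may assume $\ell\le m_0$. Put $\theta=1/(1+x)$, $q=m_0/N$ and $h=\fl{(1+x)\ell}$. The condition $xm_0<n$ means that $q<\theta$. Let $F_j$ be the proportion of letters $\lT$ among the first $j$ letters of $W$.

Suppose that $r=V_0(W)\ge\ell$, and let $j=r+\fl{xr}$. Then $h\le j\le N$. Since $c_r\le\fl{xr}$, the $r$-th letter $\lT$ is among the first $j$ letters, so $F_j\ge r/j\ge\theta$. Now $(F_N,F_{N-1},\dots,F_1)$ is a martingale, by exchangeability. For $\lambda>0$, Doob's maximal inequality gives
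\[
\P(V_0(W)\ge\ell)\le\P\Big(\max_{h\le j\le N}F_j\ge\theta\Big)\le e^{-\lambda h\theta}\,\E e^{\lambda hF_h}\le\big\{e^{-\lambda\theta}(1-q+qe^\lambda)\big\}^h .
\]
The last step is Theorem~4 of \citet{hoeffding}: a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. Minimizing over $\lambda>0$ gives $e^{-h\,\mathrm{kl}(\theta,q)}$. \qed

\subsection{Proof of Corollary~\ref{cor:indep}}\label{pf:indep}

Let $U'_1,U'_2,\dots$ be iid uniform variables, independent of the $p$-values. Use $-U'_1,\dots,-U'_n$ as calibration scores and $-P_1,\dots,-P_m$ as test scores. Almost surely, ties occur only between novelties. Such ties change neither the template nor \eqref{eq:encode}, however they are broken, so Theorem~\ref{th:main} applies. Let $L_n$ be the terminal run of the conformal SL procedure at level $\alpha$. Let $L_n^0$ be the same quantity after setting all non-null $p$-values to $0$. Then
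\[
\P(L_n\ge\ell)\le\P(L_n^0\ge\ell).
\]

By the law of large numbers, the conformal $p$-values converge almost surely to $P_1,\dots,P_m$. A tie in the objective $\alpha k/m-P_{(k)}$ between the rank of a null $i$ and another rank would place $P_i$ in a finite set determined by the other $p$-values. This has probability zero. On $\{L\ge\ell\}$, the maximizer is thus almost surely unique, so $L_n=L$ for all large $n$.

When the non-null $p$-values are $0$, the objective is strictly increasing on $\{0,\dots,m_1\}$. Its maximizer is then almost surely unique, and it equals $m_1+V$. Hence $L_n^0\to V$ almost surely. By Fatou's lemma,
\[
\P(L\ge\ell)\le\liminf_n\P(L_n\ge\ell)\le\lim_n\P(L^0_n\ge\ell)=\P(V\ge\ell).
\]
Finally, $L=V$ when the non-null $p$-values are $0$. \qed

\subsection{Proof of Theorem~\ref{th:shift}}\label{pf:shift}

(a) Encode the data as in Section~\ref{sec:notation}, but put a fixed letter $\lC$ in $t$ at each calibration point outside $\mathcal C$. The word $t[W]$ and the fixed letters $\lT$ are unchanged, so \eqref{eq:encode} still holds. Given $t$, the word $W$ is now uniform on $\cW(n_0,m_0)$. Lemma~\ref{lem:threshold} allows fixed letters $\lC$, and it gives the bound as in Section~\ref{pf:main}. If the novelties have the largest scores and the points outside $\mathcal C$ have the smallest, then $L=V_b(W)$, and equality holds.

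(b) Write $Q=\Gamma^{-1}Q_0+(1-\Gamma^{-1})Q_1$, where $Q_1$ is a probability measure. We may generate each calibration score independently from $Q_0$ with probability $1/\Gamma$, and from $Q_1$ otherwise. Let $\mathcal C$ be the set of those drawn from $Q_0$, so that $|\mathcal C|\sim\mathrm{Bin}(n,1/\Gamma)$. Given $\mathcal C$, Assumption~\ref{ass:cont} holds, and (a) gives the bound.

For equality, take $Q$ uniform on $(0,1)$, $Q_0$ uniform on $(1-1/\Gamma,1)$, and novelty scores iid uniform on $(1,2)$. Given $\mathcal C$, this is the equality case of (a).

The last claim follows from \eqref{eq:sandwich} and
\[
\E\frac1{N_0+1}=\frac{\Gamma}{n+1}\big\{1-(1-1/\Gamma)^{n+1}\big\}\le\frac{\Gamma}{n+1}.
\]
This completes the proof. \qed

\section{Technical lemmas}

The first lemma is the core of the paper. Splitting the steps of a walk into two subsequences by a rule that can be replayed is a classical device, used in bijective proofs of the equivalence principle of \citet{SA}. Here the rule is driven by the fixed letters.

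\begin{lemma}[Rearrangement]\label{lem:rearr}
Let $n,m_0\ge0$ and $x>0$, and let $t$ be a template with $n+m_0$ blanks. There is a bijection $\Phi_t$ of $\cW(n,m_0)$ such that $\Lambda_t(w)\le V_0(\Phi_t(w))$ for all $w$.
\end{lemma}

\begin{proof}
Let $K$ be the length of $t$. Write $z=t[w]$ and $Z_j=Y_j(z)$.

\emph{Step 1: the map.} Scan the positions $K,K-1,\dots,1$. At each moment, the scan is either idle or holds a nonnegative balance. It starts idle. At position $j$, it acts as follows.
\begin{itemize}
\item If the scan is idle and $j$ is a blank, position $j$ is \emph{kept}, and the scan stays idle.
\item Otherwise, position $j$ is \emph{absorbed}. The value of $z_j$ is added to the balance, which is taken to be $0$ if the scan was idle. If the result is negative, the scan becomes idle. If not, the result is the new balance.
\end{itemize}
Let $\Phi_t(w)$ consist of the letters in the kept blanks, from left to right, followed by the letters in the absorbed blanks, from left to right. This is a word of $\cW(n,m_0)$.

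\emph{Step 2: $\Phi_t$ is a bijection.} The scan never reads the letter in a kept blank. The letter in the $i$-th absorbed blank that it meets is the $i$-th letter of $\Phi_t(w)$ counted from the right. So the scan can be replayed from $t$ and $\Phi_t(w)$ alone: whenever it has to absorb a blank, use the rightmost letter of $\Phi_t(w)$ not yet used. This recovers the absorbed blanks and their letters. The unused letters fill the kept blanks in order. Hence $\Phi_t$ is injective, and it is a bijection because $\cW(n,m_0)$ is finite.

\emph{Step 3: blocks.} The absorbed positions split into intervals $(u,v]$, which we call blocks. A block begins at its right end $v$, where the idle scan meets a fixed letter. It ends when the balance becomes negative or when position $1$ has been scanned. After position $j+1$ of the block has been absorbed, the balance is $Z_v-Z_j$. Therefore every block satisfies
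\begin{equation}\label{eq:block}
Z_v\ge Z_j\quad\text{for }u<j\le v,\qquad\text{and}\qquad Z_v<Z_u\quad\text{if }u\ge1 .
\end{equation}

Recall that $J$ is the last maximizer of $Z$. No block has $u<J<v$, since \eqref{eq:block} would give $Z_v\ge Z_J$. So $(0,J]$ is a disjoint union of kept positions and whole blocks. A block with $v\le I$ does not meet $(I,J]$. A block with $I<v\le J$ begins with a fixed $\lC$, by the definition of $I$, and so it consists of that single position. It follows that \emph{every blank in $(I,J]$ is kept}.

\emph{Step 4: comparison.} Let $j_1<\dots<j_g$ be the kept positions in $(0,J]$, where $g\ge0$. Their letters are the first $g$ letters of $w'=\Phi_t(w)$. Every letter $\lT$ of $z$ in $(I,J]$ is in a blank. By Step~3, the first $g$ letters of $w'$ thus include at least $\Lambda_t(w)$ letters $\lT$.

For $1\le i\le g$, the interval $[j_i,J]$ consists of the positions $j_i,\dots,j_g$ and of whole blocks $(u,v]$ with $u\ge j_i\ge1$. By \eqref{eq:block}, each of these blocks has a negative total value. Removing them can only increase the sum, so
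\[
Y_g(w')-Y_{i-1}(w')\ \ge\ Z_J-Z_{j_i-1}\ \ge\ 0 .
\]
Thus $Y_g(w')\ge Y_i(w')$ for all $0\le i\le g$, which implies $G(w')\ge g$. Hence $V_0(w')\ge\Lambda_t(w)$.
\end{proof}

\begin{lemma}[Rearrangement with a threshold]\label{lem:threshold}
In the setting of Lemma~\ref{lem:rearr}, let $m_1$ be the number of fixed letters $\lT$ of $t$, and let $b=(1-xm_1)_+$. There is a bijection $\Psi_t$ of $\cW(n,m_0)$ such that $L_t(w)\le V_b(\Psi_t(w))$ for all $w$.
\end{lemma}

\begin{proof}
If $b=0$, take $\Psi_t=\Phi_t$. Suppose now that $b=1-xm_1>0$. If the first $j$ positions of $t$ contain $i$ blanks, then
\begin{equation}\label{eq:dom}
Y_j(t[w])\le Y_i(w)+xm_1 .
\end{equation}
When $Y^*(w)<b$, this gives $L_t(w)=0$, and we set $\Psi_t(w)=w$.

When $Y^*(w)\ge b$, let $\tau$ be the first $i$ with $Y_i(w)\ge b$. Split $w=(w^1,w^2)$, where $w^1$ has length $\tau$. Let $e$ be the position of the $\tau$-th blank, and let $t'$ be the part of $t$ strictly after $e$. Set
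\[
\Psi_t(w)=\big(w^1,\Phi_{t'}(w^2)\big).
\]
This word has the same $\tau$ and the same $w^1$ as $w$. For each $w^1$, the map $\Phi_{t'}$ permutes the possible words $w^2$. Hence $\Psi_t$ is a bijection.

Let $\nu$ be the number of letters $\lT$ in $w^1$. The walk of $\Psi_t(w)$ is below $b$ before time $\tau$ and at least $b$ at time $\tau$. Its last maximizer is therefore $\tau+G(\Phi_{t'}(w^2))$, and
\[
V_b(\Psi_t(w))=\nu+V_0(\Phi_{t'}(w^2))\ge\nu+\Lambda_{t'}(w^2),
\]
by Lemma~\ref{lem:rearr}.

It remains to show that $L_t(w)\le\nu+\Lambda_{t'}(w^2)$. We may assume that $Y_J(t[w])\ge1$. By \eqref{eq:dom}, this forces $J\ge e$. So $J-e$ is the last maximizer of the walk of $t'[w^2]$. The letters $\lT$ in $(I,J]$ that lie after $e$ are then exactly those counted by $\Lambda_{t'}(w^2)$. The other letters $\lT$ in $(I,J]$ belong to $w^1$, so there are at most $\nu$ of them.
\end{proof}

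The next lemma is the classical generalized ballot theorem \citep{DM,takacs}. We include the usual argument by cyclic shifts, because we also need non-integer slopes.

\begin{lemma}[Ballot theorem]\label{lem:ballot}
Let $n\ge0$ and $m_0\ge1$. For every real $y\ge0$,
\[
\P(\exists r\in[m_0]:c_r\le yr)\le1\wedge\frac{(1+y)m_0}{n+m_0},
\]
with equality if $y$ is an integer. For every integer $y\ge1$,
\[
\P(\exists r\in[m_0]:c_r<yr)=1\wedge\frac{ym_0}{n+1}.
\]
\end{lemma}

\begin{proof}
Give weight $1$ to $\lC$ and weight $-y$ to $\lT$. The event $E=\{c_r>yr\text{ for all }r\in[m_0]\}$ says that every nonempty prefix of $W$ has positive weight. The total weight is $s=n-ym_0$. If $s\le0$, then $E$ is empty and the first claim holds.

Suppose that $s>0$. Extend $W$ periodically, let $A_j$ be the weight of the first $j$ letters, and let $\mu_j=\min_{i\ge j}A_i$. Call $j$ good if $A_i>A_j$ for all $i>j$. As $s>0$, this is equivalent to the cyclic shift of $W$ by $j$ belonging to $E$. If $j$ is not good, then $\mu_{j+1}=\mu_j$. If $j$ is good, then
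\[
0<\mu_{j+1}-\mu_j\le A_{j+1}-A_j\le1 .
\]
Since $\mu_N-\mu_0=s$, at least $s$ of the indices $0,\dots,N-1$ are good, and exactly $s$ are good when $y$ is an integer. Every cyclic shift of $W$ is uniform. So $\P(E)\ge s/N$, with equality for integer $y$. This is the first claim.

For the second claim, apply this equality to $\cW(n+1,m_0)$. A word of that set belongs to $E$ if and only if it starts with $\lC$ and the rest of the word satisfies $c_r\ge yr$ for all $r$. Thus
\[
\frac{(n+1-ym_0)_+}{N+1}=\frac{n+1}{N+1}\,\P(c_r\ge yr\text{ for all }r\in[m_0]),
\]
and we conclude by taking complements.
\end{proof}

\begin{lemma}\label{lem:slope}
If $x<x'$, every maximizer in \eqref{eq:SL} at slope $x$ is at most every maximizer at slope $x'$. Moreover, for each $x>0$ there is $\varepsilon\in(0,x)$, depending only on $(n,m,x)$, with the following property. For slopes in $(x,x+\varepsilon)$, the unique maximizer is the largest maximizer at $x$. For slopes in $(x-\varepsilon,x)$, it is the smallest maximizer at $x$.
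\end{lemma}

\begin{proof}
Let $k$ and $k'$ be maximizers at $x$ and $x'$. Adding the two optimality inequalities gives $(x'-x)(k'-k)\ge0$.

For the second claim, fix the $p$-values. A small enough change $\eta\neq0$ of the slope creates no new maximizer. It adds $\eta k$ to the objective, which breaks the tie between the maximizers at $x$ as stated. There are finitely many vectors of conformal $p$-values, so one $\varepsilon$ works for all of them.
\end{proof}

\end{document}
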